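\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\cS}{\mathcal S}\newcommand{\cA}{\mathcal A}\newcommand{\cZ}{\mathcal Z}
\newcommand{\cH}{\mathcal H}\newcommand{\cK}{\mathcal K}\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}\newcommand{\cV}{\mathcal V}\newcommand{\cU}{\mathcal U}
\newcommand{\cI}{\mathcal I}\newcommand{\cT}{\mathcal T}\newcommand{\cP}{\mathcal P}
\newcommand{\E}{\mathbb E}\newcommand{\R}{\mathbb R}\newcommand{\eps}{\varepsilon}
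\newcommand{\alg}{\texttt{PABF}}
\DeclareMathOperator{\reg}{Reg}\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gap}{gap}\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\KL}{KL}

\title{A Short Proof of the Minimax Regret for\\ Sobolev Kernel-Based Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study episodic reinforcement learning in which rewards and transition densities lie in a Sobolev reproducing kernel Hilbert space of smoothness $\nu$, and an adversary picks the initial states. For state dimension $d_S$ and action dimension $d_A$, \citet{hu2026} showed that the minimax regret over $T$ episodes is $\widetilde\Theta(T^{\max\{e_A,e_B\}})$, where $e_A=\frac{\nu+d_A}{2\nu+d_A}$ and $e_B=\frac{\nu+d_A+3d_S/2}{2\nu+d_A+2d_S}$. We give a much shorter, self-contained proof. Our upper bound holds with high probability for all $\nu$, $d_S$ and $d_A$. Its prefactor is polynomial in the dimension, the horizon and the norm bounds, with smaller exponents than before. It is attained by a different algorithm, which runs the same online forecaster at every stage. The analysis combines a split of the Mat\'ern kernel by lengthscale with one deterministic inequality that covers both the first step and the later steps.
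\end{abstract}

\section{Introduction}

Kernel models are a standard way to study reinforcement learning (RL) with continuous states and actions. In these models, the expected reward and each section $P^h(s'\mid\cdot)$ of the transition density have bounded norm in a reproducing kernel Hilbert space (RKHS). \citet{vakili2024} asked for the optimal regret under such an assumption. \citet{hu2026} found its growth in the number of episodes for Sobolev kernels, a family that contains the Mat\'ern kernels.

Their upper bound has a long proof, because three difficulties occur together. The continuation values are learned from the data. The first state is adversarial, whereas later states are random. Finally, the constants must be polynomial in $d=d_S+d_A$, which forbids local polynomials in $d$ variables of degree comparable to $d$. Their algorithm, \texttt{SOVI}, uses one estimation method for the first step and another for the later steps, and each has its own approximation and concentration arguments. This leads to the following question:

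\begin{center}\itshape
Does a single estimator, analyzed in the same way at every stage, give the minimax rate\\ together with its polynomial prefactor?
\end{center}

\paragraph{Our Contributions.}
We show that it does. Theorems~\ref{thm:upper} and~\ref{thm:lower} recover both bounds of \citet{hu2026} under the same assumptions. We use none of their lemmas; the external results that we need are listed in Appendix~\ref{app:tools}. Our algorithm is called Pairwise Aggregation of Bellman Forecasts (\alg), and we make no claim about \texttt{SOVI} itself. Four changes shorten the proof.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item \emph{One forecaster} (Proposition~\ref{prop:forecast}). Two experts exchange weight only when their forecasts differ by more than a few confidence widths. This rule replaces the Gaussian version-space test of \texttt{SOVI}, and also its epochs, optimal designs and optimized importance weights.
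\item \emph{One extrapolation inequality} (Lemma~\ref{lem:extra}). It needs only a determinant bound and the Cauchy--Schwarz inequality. Applied at each state, it controls the later steps. Applied to independent draws, it controls the first step.
\item \emph{One split of the kernel} (Lemma~\ref{lem:split}). The Mat\'ern kernel is a mixture of Gaussian kernels. Cutting this mixture at a lengthscale gives all the approximation bounds, in place of separate frequency-domain estimates.
\item \emph{Greedy clustering} (Lemma~\ref{lem:levels}). Regression cells are opened where data arrive and are counted using disjoint balls, so no colored tiling of the state space is needed.
\end{enumerate}

\section{Related Works}

\paragraph{Kernel-Based RL.}
\citet{yang2020} and \citet{maran2024} obtained regret bounds with larger exponents. The closest work is \citet{hu2026}, which contains the only earlier proof of the minimax rate known to us. We keep several of its ideas: a version space for the later steps and a separate rule for the first action; local regression of degree $\lfloor\nu\rfloor$ with a shared remainder, covered by the dual Sudakov inequality; resolutions chosen from visit counts; the spatial decay of the rough part of the kernel; two choices for the degree of the action polynomials; and an elliptical potential at each state. That paper also uses the mixture representation of the kernel, and truncates the mixing variable in one of its estimates. The hard instances in our lower bound are theirs, and extend the bandit construction of \citet{scarlett2017}. We only merge their two analyses into one.

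\paragraph{Estimation and Decision Making.}
Robust pairwise tests go back to \citet{lecam1973} and \citet{birge1983}. \citet{wu2023} use pairwise comparisons and updates in online learning, and linear multiplicative updates appear in \citet{cesa2007}. \citet{jin2026} aggregates experts that share one ridge regression in linear bandits. Our first-step rule follows the reduction from decisions to online estimation of \citet{foster2020,foster2021}, and \citet{fgmz2020} study such reductions under misspecification. We analyze the rule by probability matching and decoupling \citep{russo2016,zhang2022}. The later steps follow the version-space method of \citet{jin2021} and its analysis under coverability by \citet{xie2023}. Refinement by visit counts is used by \citet{slivkins2014} and \citet{janz2020}.

\paragraph{Notations.}
We write $|x|$ for the Euclidean norm, $\|x\|_A^2=x^\top Ax$, $x_+=\max\{x,0\}$, and $x^\alpha$ for the monomial with multi-index $\alpha$ and degree $|\alpha|$. The relation $x\lesssim y$ means $x\le Cy$, where $C$ depends only on the kernel parameters $\nu$ and $\kappa$ below. In particular, $C$ never depends on the dimension. Ties in finite sets are broken in a fixed order.

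\section{Sobolev Kernel-Based Reinforcement Learning}\label{sec:setup}

Let $\cS=[0,1]^{d_S}$, $\cA=[0,1]^{d_A}$ and $\cZ=\cS\times\cA$, with $d_S,d_A\ge1$. There are $T\ge2$ episodes of length $H\ge2$. A model consists of mean rewards $r^h:\cZ\to[0,1]$ for $h\le H$ and jointly measurable Lebesgue densities $P^h(s'\mid z)$ for $h<H$. We put $P^H=0$.

In episode $t$, an adversary picks $s_t^1$ from the past trajectories and its own randomness. The learner sees $s_t^1$ and picks a policy $\pi_t$. At $z_t^h=(s_t^h,a_t^h)$ it observes a reward $R_t^h\in[0,1]$ and, if $h<H$, a state $s_t^{h+1}$. Let $\cI_t^h$ be the information available just before this observation. Given $\cI_t^h$, the reward has mean $r^h(z_t^h)$ and the next state has density $P^h(\cdot\mid z_t^h)$. The two may be dependent.

\begin{assumption}\label{ass}
A known kernel $k$ on $\cZ$ has $k(z,z)\le1$, and its RKHS $\cH_k$ equals $H^{\nu+d/2}(\cZ)$ for some $\nu>0$, with $c_1\|g\|_{H^{\nu+d/2}(\cZ)}\le\|g\|_{\cH_k}\le c_2\|g\|_{H^{\nu+d/2}(\cZ)}$. For known $B_r,B_p$ and all $h,s'$, we have $\|r^h\|_{\cH_k}\le B_r$ and $\|P^h(s'\mid\cdot)\|_{\cH_k}\le B_p$.
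\end{assumption}

Here $\|F\|^2_{H^\tau(\R^d)}=\int(1+4\pi^2|\omega|^2)^\tau|\widehat F(\omega)|^2d\omega$, and $H^\tau(\cZ)$ carries the restriction norm. We write $\mathcal M(B_p,B_r)$ for the class of these models. Define the Bellman backup, the optimal values and the regret by
\begin{gather*}
m^h(z,V)=r^h(z)+\int V(s')P^h(s'\mid z)\,ds',\qquad Q_*^h=m^h(\cdot,V_*^{h+1}),\qquad V_*^h=\max_aQ_*^h(\cdot,a),\\
\reg(T)=\sum_{t=1}^T\bigl[V_*^1(s_t^1)-V^1(s_t^1;\pi_t)\bigr],
\end{gather*}
where $V_*^{H+1}=0$ and $V^1(s;\pi)$ is the expected return of $\pi$ from $s$.

Let $k_0(z,z')=\frac{2^{1-\nu}}{\Gamma(\nu)}(\kappa|z-z'|)^\nu K_\nu(\kappa|z-z'|)$ be the Mat\'ern kernel, $\cH$ its RKHS on $\cZ$, and $\Phi(z)=k_0(z,\cdot)$. Fix $\Lambda$ with $\|g\|_\cH\le\Lambda\|g\|_{\cH_k}$. If $k$ is Mat\'ern, we take $k_0=k$ and $\Lambda=1$. Otherwise we take $\kappa=1$ and $\Lambda=c_1^{-1}\{\Gamma(\nu)/[(4\pi)^{d/2}\Gamma(\nu+d/2)]\}^{1/2}$, which is valid by the spectral formula for the norm of $\cH$ \citep[Chapter~10]{wendland2004}. Set
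\[
B=2\Lambda(B_r+HB_p),\qquad \mathfrak B=1+H+B_p+B/2,\qquad \iota=\ln\frac{\mathrm e(2+d)T\mathfrak B}{\delta},
\]
where $\delta\in(0,1)$ is the confidence level. All backups at one stage are encoded by a single vector.

\begin{lemma}\label{lem:backup}
We have $H\le B$ and $P^h(s'\mid z)\le B/H$. Let $E=\R\oplus L^2(\cS)$. For measurable $V:\cS\to[0,H]$, let $\widetilde V=\frac12(1,V/H)$, which lies in the unit ball of $E$. There is $\Theta^h\in\cH\otimes E$ with $\|\Theta^h\|\le B$ and $m^h(z,V)=\langle\Theta^h,\Phi(z)\otimes\widetilde V\rangle$ for all $z,V$. In particular, $\|m^h(\cdot,V)\|_\cH\le B$.
\end{lemma}

\section{\alg: Overview and Approximation Tools}\label{sec:tools}

\alg{} forecasts the backups online, discards candidate Q-functions that contradict the forecasts, and then draws a first action together with a remaining candidate. This section prepares the deterministic tools. Proofs for Sections~\ref{sec:setup}--\ref{sec:select} are in Appendix~\ref{app:lemmas}.

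\subsection{Splitting the Kernel}

At any scale $\ell$, the feature map is a smooth part plus a rough part $\Phi_\ell$. The rough part is small, and it decorrelates beyond distance $\ell$.

\begin{lemma}\label{lem:split}
There are a real Hilbert space $\cK\supseteq\cH$, continuous maps $\Phi_\ell:\cZ\to\cK$, and vectors $\zeta_{\ell,c,\alpha}$ in the unit ball of $\cK$ such that, for all $\ell>0$, all $z,z',c\in\cZ$ and all integers $n>\nu$,
\begin{align}
0\le\langle\Phi_\ell(z),\Phi_\ell(z')\rangle&\lesssim\ell^{2\nu}\mathrm e^{-|z-z'|^2/(2\ell^2)},\label{eq:rough}\\
\Bigl\|\Phi(z)-\Phi_\ell(z)-\sum_{|\alpha|<n}\Bigl(\frac{z-c}{\ell}\Bigr)^\alpha\zeta_{\ell,c,\alpha}\Bigr\|&\lesssim\ell^\nu\Bigl(\frac{|z-c|}{\ell}\Bigr)^n,\label{eq:smooth}\\
\|\Phi(z)-\Phi(z')\|&\lesssim|z-z'|^{\min\{\nu/2,1\}}.\label{eq:holder}
\end{align}
\end{lemma}

\subsection{Candidate Q-Functions and Levels}

Put $\nu_S=\nu+d_S/2$ and $q=\max\{d_A/\nu,\,d/\nu_S\}$. Then $e_*:=\max\{e_A,e_B\}=1-1/(2+q)$. The target error per episode is
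\begin{equation}\label{eq:eps}
\eps=(11\sqrt d\,\iota)^\nu\,T^{-1/(2+q)}\ \ge\ T^{-1/2}.
\end{equation}
We assume $\eps<1$, since otherwise the trivial bound $\reg(T)\le HT$ suffices.

By \eqref{eq:holder}, there is a regular grid $\cZ_0=\cS_0\times\cA_0$ with $\ln|\cZ_0|\lesssim d\iota$ such that rounding any set of coordinates to the grid moves $\Phi$ by at most $\eps$. A bar denotes rounding. The learner only plays actions in $\cA_0$.

Let $\cF\ni0$ be a maximal $B\eps$-separated subset, in the supremum norm, of $\{f:\|f\|_\cH\le B,\ 0\le f\le H-1\}$. Put $V_f=\max_{a\in\cA_0}f(\cdot,a)$ and $\cV=\{V_f:f\in\cF\}$. A \emph{candidate} is a tuple $f=(f^2,\dots,f^H)\in\cF^{H-1}$, with $f^{H+1}=0$.

\begin{lemma}\label{lem:chain}
The set $\cF$ is finite. There are $N\lesssim\iota$ sets of continuous functions $\cU_1,\dots,\cU_N$ such that $\cV\subseteq\cU_1+\dots+\cU_N$, $\ln|\cU_l|\lesssim d^24^l$, and $\|U\|_\infty\le3B2^{-l}$ for $U\in\cU_l$.
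\end{lemma}

Let $n=\lceil\nu+\iota\rceil$ if $d_A<4\nu$, and $n=\lceil2\nu\rceil$ otherwise. Let $D_A$ be the number of monomials of degree below $n$ in $d_A$ variables. \emph{Level} $j$ has the parameters
\[
\ell_j=\max\{2^{-j}\eps^{1/\nu_S},\eps^{1/\nu}\},\qquad u_j=\ell_j^\nu/\eps,\qquad \rho_j=\sqrt{d\iota}\,\ell_j,\qquad L_j=\bigl\lceil2\sqrt d\,u_j^{1/n}/\ell_j\bigr\rceil^{d_A}.
\]
We use the levels $0\le j\le J$, where $J$ is the first index with $u_J=1$. Note that $u_j\ge1$ and $u_0^2=\ell_0^{-d_S}$. The next lemma is the only place where the exponents are computed.

\begin{lemma}\label{lem:budget}
We have $J+1\le2\iota$, $D_A\lesssim(d\iota^2)^{2\nu}$, and $L_ju_j^2\le T\eps^2/\iota$ for every $j$.
\end{lemma}

\subsection{Approximation and Extrapolation over Actions}

At level $j$, divide $\cA$ into $L_j$ equal cubes, called \emph{blocks}. If $a^\circ$ is the center of the block containing $a$, then
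\begin{equation}\label{eq:block}
|a-a^\circ|\le\ell_ju_j^{-1/n}/4.
\end{equation}
Hence $\psi(a)=\bigl((3(a-a^\circ)/\ell_j)^\alpha\bigr)_{|\alpha|<n}$ lies in $[-1,1]^{D_A}$. Let $\cP_j$ be the set of functions on $\cA_0$ that equal $\theta^\top\psi$ on each block, with $\|\theta\|_\infty\le2B$ and $\theta$ depending on the block. This set is compact, convex and symmetric. Let $\dist_j$ denote the distance to $\cP_j$ in the supremum norm on $\cA_0$. The following bound shows that this distance is small on average whenever the states are spread out.

\begin{lemma}\label{lem:action}
Let $E'$ be a Hilbert space and $\Theta\in\cH\otimes E'$ with $\|\Theta\|\le2B$. Put $F_v(z)=\langle\Theta,\Phi(z)\otimes v\rangle$, where $v$ ranges over a finite subset of the unit ball of $E'$. For every finite measure $\mu$ on $\cS$,
\[
\int\max_v\dist_j\bigl(F_v(s,\cdot)\bigr)^2\mu(ds)\lesssim B^2\eps^2\Bigl[\mu(\cS)+u_j^2\sup_s\int\mathrm e^{-9|s-s'|^2/(2\ell_j^2)}\mu(ds')\Bigr].
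\]
\end{lemma}

The next inequality bounds errors at new actions by errors at earlier actions. Its main feature is that the large factor $L_j$ multiplies only the excess over the tolerances $\tau_i$. It multiplies neither the tolerances nor the approximation errors.

\begin{lemma}\label{lem:extra}
For $t\le T$, let $a_t\in\cA_0$, $p_t\in[0,1]$, $\tau_t\ge0$ and $\Delta_t:\cA_0\to[-B,B]$. Then
\[
\Bigl(\sum_tp_t|\Delta_t(a_t)|\Bigr)^2\lesssim D_A\iota\sum_t\Bigl[T\bigl(p_t\tau_t^2+\dist_j(\Delta_t)^2\bigr)+L_j\Bigl(B^2+\sum_{i<t}p_i\bigl(|\Delta_t(a_i)|-\tau_i\bigr)_+^2\Bigr)\Bigr].
\]
\end{lemma}

\section{\alg: Forecasting Bellman Backups}\label{sec:forecast}

A forecaster has a stage $h$ and a level $j$. It receives the stage-$h$ observations from a set $\cT$ of episodes, where the event $\{t\in\cT\}$ belongs to $\cI_t^h$. In this section we drop the superscript $h$. The response $Y_t(V)=R_t+V(s_t^{h+1})$, with $Y_t(V)=R_t$ if $h=H$, lies in $[0,H]$ and has conditional mean $m(z_t,V)$ for every $V\in\cV$. When the argument $V$ is omitted, we mean the vector indexed by $\cV$. Set
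\[
\delta_0=\frac{\delta}{4(H+J)},\qquad K=B^2(d\iota)^{3+2\nu},\qquad \beta=C_0Bd^{1+\nu/2}\iota,
\]
where $C_0=C_0(\nu,\kappa)$ is sufficiently large. Then $\ln(1/\delta_0)\lesssim\iota$.

\paragraph{Experts.}
Let $\ell=5\rho_j$. For $z,c\in\cZ_0$ with $|z-c|\le\ell$, define the local features and the remainder
\[
\phi(z,c)=\Bigl(\Bigl(\frac{z-c}{\ell}\Bigr)^\alpha\Bigr)_{|\alpha|\le\nu}\in\R^D,\qquad\Psi(z,c)=\Phi(z)-\sum_{|\alpha|\le\nu}\phi_\alpha(z,c)\,\zeta_{\ell,c,\alpha}.
\]
Here $D\lesssim d^\nu$ and $|\phi|^2\le\nu+1$. For $g\in\cK\otimes E$, write $g(z,c,V)=\langle g,\Psi(z,c)\otimes\widetilde V\rangle$.

\begin{lemma}\label{lem:net}
There is a finite set $\cG_j\subseteq\cK\otimes E$, independent of the model, such that
\[
\lambda_j:=128H^2\ln(|\cG_j|/\delta_0)\lesssim Ku_j^2,
\]
and some $g_*\in\cG_j$ satisfies $|g_*(z,c,V)-\Theta(z,c,V)|\le B\eps$ for all $z,c$ as above and all $V\in\cV$.
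\end{lemma}

\paragraph{Local regression.}
Each received observation gets a \emph{center}. At time $t$, the center $c$ of a point $z$ is the oldest existing center within distance $\ell$ of $\bar z$; if there is none, $c=\bar z$. Write $c_i$ for the center given to $z_i$, and $\phi_i=\phi(\bar z_i,c_i)$. Distinct centers are thus rounded observations that are more than $\ell$ apart.

For a point $z$ with center $c$, let $\phi=\phi(\bar z,c)$, $I=\{i\in\cT:i<t,\ c_i=c\}$ and $G=\mathrm{Id}+\sum_{i\in I}\phi_i\phi_i^\top$. The forecast of expert $g\in\cG_j$ and the common confidence width are
\begin{align*}
x_{t,g}(z,V)&=\operatorname{clip}_{[0,H]}\Bigl[g(\bar z,c,V)+\phi^\top G^{-1}\sum_{i\in I}\phi_i\bigl(Y_i(V)-g(\bar z_i,c,V)\bigr)\Bigr],\\
b_t(z)&=\bigl(\beta+3B\eps\sqrt{|I|}\bigr)\|\phi\|_{G^{-1}}+3B\eps.
\end{align*}

\paragraph{Pairwise aggregation.}
The weights $W_t$ on $\cG_j$ start uniform and change only when $t\in\cT$. Let $\sigma_t(g,g')$ equal $\|x_{t,g}(z_t)-x_{t,g'}(z_t)\|_\infty$ if this exceeds $4b_t(z_t)$, and zero otherwise. With $V$ the first element of $\cV$ attaining this norm, set
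\begin{align*}
X_t(g,g')&=\mathbf 1\{\sigma_t(g,g')>0\}\bigl[(x_{t,g'}(z_t,V)-Y_t(V))^2-(x_{t,g}(z_t,V)-Y_t(V))^2\bigr],\\
W_{t+1}(g)&=W_t(g)\Bigl[1+\frac1{32H^2}\sum_{g'}W_t(g')X_t(g,g')\Bigr].
\end{align*}
Since $X_t$ is antisymmetric and $|X_t|\le H^2$, the weights remain positive and sum to one. Define the aggregate forecast and the observable \emph{excess} of expert $g$ by
\[
\widehat m_t=\sum_gW_t(g)\,x_{t,g},\qquad e_{t,g}(z)=\bigl(\|x_{t,g}(z)-\widehat m_t(z)\|_\infty-4b_t(z)\bigr)_+.
\]

\begin{proposition}\label{prop:forecast}
With probability at least $1-2\delta_0$,
\begin{equation}\label{eq:valid}
\|x_{t,g_*}(z)-m(z)\|_\infty\le b_t(z)\ \text{ for all }t,z,\qquad\text{and}\qquad\sum_{t\in\cT}e_{t,g_*}(z_t)^2\le\lambda_j.
\end{equation}
If $M$ is the number of distinct centers, then on every trajectory
\begin{equation}\label{eq:widths}
\sum_{t\in\cT}b_t(z_t)^2\lesssim K(M+|\cT|\eps^2),\qquad\iota\sup_{t,z}b_t(z)^2\lesssim KT\eps^2.
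\end{equation}
\end{proposition}

\section{\alg: Version Space and First Action Selection}\label{sec:select}

Each stage $h\ge2$ has one forecaster of level $0$, which receives every episode. Stage $1$ has one forecaster for each level. Episode $t$ goes to the level
\begin{equation}\label{eq:level}
j_t=\min\bigl\{j:\ \#\{i<t:|\bar s_i^1-\bar s_t^1|\le\rho_j\}<T/u_j^2\bigr\},
\end{equation}
which exists because $u_J=1$.

\begin{lemma}\label{lem:levels}
Each of these forecasters has $M\lesssim L_ju_j^2$ centers, where $j$ is its level. Moreover, for all $j$ and $s$, we have $\sum_{t:j_t=j}\mathrm e^{-9|s-\bar s_t^1|^2/(2\ell_j^2)}\le T/u_j^2+2$.
\end{lemma}

\paragraph{The version space.}
A candidate $f$ belongs to $\cF_t$ if, for each $h\ge2$, the stage-$h$ forecaster has an expert $g$ with
\begin{equation}\label{eq:test}
\sum_{i<t}e_{i,g}(z_i^h)^2\le\lambda_0,\qquad|f^h(z)-x_{i,g}(z,V_{f^{h+1}})|\le2b_i(z)\ \text{ for all }i<t,\ z\in\cZ.
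\end{equation}
If no candidate passes, let $\cF_t=\cF^{H-1}$. The forecasts and widths depend on $z$ only through $\bar z$, so \eqref{eq:test} amounts to finitely many inequalities.

\paragraph{The first action.}
Let $j=j_t$, and take $\widehat m_t$ and $b_t$ from the stage-$1$ forecaster of this level. An array $y\in[0,H]^{\cA_0\times\cV}$ represents a possible value of $m^1((s_t^1,\cdot),\cdot)$. For a distribution $p$ on pairs $(a,f)\in\cA_0\times\cF_t$, define
\begin{align*}
\gap_t(p,y)&=\max_{a\in\cA_0,\,f\in\cF_t}y(a,V_{f^2})-\E_p\,y(a,V_{f^2}),\\
\err_t(p,y)&=\max_{V\in\cV}\dist_j(y(\cdot,V))^2+\E_p\Bigl[b_t(s_t^1,a)^2+L_j\bigl(\|y(a)-\widehat m_t(s_t^1,a)\|_\infty-5b_t(s_t^1,a)\bigr)_+^2\Bigr].
\end{align*}
With $\gamma=\eps\sqrt{K/(D_A\iota)}$, the learner uses
\begin{equation}\label{eq:game}
p_t\in\operatorname*{arg\,min}_p\ \max_y\ \bigl[\gap_t(p,y)-\err_t(p,y)/\gamma\bigr].
\end{equation}
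This is a convex problem over a finite-dimensional simplex, with an objective continuous in the data. We take the minimizer of least Euclidean norm, which is a measurable choice.

\begin{lemma}\label{lem:game}
The optimal value in \eqref{eq:game} is $\lesssim\eps\sqrt{KD_A\iota}$.
\end{lemma}

\begin{algorithm}[ht]
\caption{Pairwise Aggregation of Bellman Forecasts (\alg)}
\begin{algorithmic}[1]
\For{$t=1,\dots,T$}
\State Form $\cF_t$ by \eqref{eq:test}. Observe $s_t^1$ and compute $j_t$ by \eqref{eq:level}.
\State Draw $(a_t^1,f_t)\sim p_t$ from \eqref{eq:game} and play $a_t^1$.
\State For $h=2,\dots,H$, play $a_t^h=\operatorname*{arg\,max}_{a\in\cA_0}f_t^h(s_t^h,a)$.
\State Update the stage-$1$ forecaster of level $j_t$ and the forecasters of stages $2,\dots,H$.
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Theoretical Guarantee}

\begin{theorem}\label{thm:upper}
Fix $\delta\in(0,1)$, a model in $\mathcal M(B_p,B_r)$ and an adversary. With probability at least $1-\delta$, \alg{} satisfies
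\[
\reg(T)\le C_{\nu,\kappa}\,d^{(3+5\nu)/2}\,\mathfrak B^2\,\iota^{2+4\nu}\,T^{e_*},
\]
where $C_{\nu,\kappa}$ depends only on $\nu$ and $\kappa$.
\end{theorem}

With the same $\mathfrak B$ and $\iota$, the bound of \citet[Theorem~7.1]{hu2026} is $C_{\nu,\kappa}(2+d)^{\lfloor\nu\rfloor+7\nu+6}\mathfrak B^3\iota^{2+6\nu}T^{e_*}$. Theorem~\ref{thm:upper} implies this bound for all parameter values.

\paragraph{Upper-bound intuition.}
Ignore the prefactor. At level $j$, the forecaster fits about $L_ju_j^2$ local polynomials, so its squared widths sum to $L_ju_j^2+T\eps^2$. The remainder has size $u_j\eps$, so about $\exp(u_j^2)$ experts describe it to accuracy $\eps$. The squared excesses therefore sum to $u_j^2$, and exploring the blocks multiplies this by $L_j$. Both costs are at most $T\eps^2$ by Lemma~\ref{lem:budget}, which gives regret $T\eps$. The proof is in Appendix~\ref{app:upper}.

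\begin{theorem}\label{thm:lower}
Let $B_r>0$ and $B_p>\|\mathbf 1\|_{\cH_k}$. There are $c_A,c_B>0$, depending only on $\nu,d_S,d_A,c_2,B_r$ and $B_p-\|\mathbf 1\|_{\cH_k}$, with the following property. For every $T\ge2$ and every algorithm, some model in $\mathcal M(B_p,B_r)$ with deterministic rewards and some adversary force
\[
\E[\reg(T)]\ge\max\{c_AT^{e_A},\ \lfloor H/2\rfloor c_BT^{e_B}\}.
\]
\end{theorem}

\paragraph{Lower-bound intuition.}
A small state cube hides a bump in one unknown action cube. Using a single state cube gives $e_A$. Using all state cubes, whose bumps must share the norm bound, gives $e_B$. Appendix~\ref{app:lower} treats both cases in one calculation.

Taking $\delta=1/T$ in Theorem~\ref{thm:upper} and using $\reg(T)\le HT$ bounds the expected regret. Under the conditions of Theorem~\ref{thm:lower}, the minimax expected regret is therefore $\widetilde\Theta(T^{e_*})$.

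\section{Discussion}

We have derived the minimax regret of Sobolev kernel-based RL, with a polynomial prefactor, from one forecaster and one extrapolation inequality. The upper bound uses the kernel only through Lemma~\ref{lem:split}. Like \texttt{SOVI}, our algorithm enumerates very large finite sets and is not computationally efficient. We do not know whether an efficient algorithm attains the same rate, or what the optimal dependence on $d$, $H$ and the norm bounds is.

\appendix

\section{Mathematical Tools}\label{app:tools}

Besides Schur's test, Pinsker's inequality and the maximal inequality for nonnegative supermartingales, we use four standard results. For a finite subset $X$ of a real Hilbert space, let $w(X)=\E\max_{x\in X}|\langle Z,x\rangle|$, where $Z$ is standard Gaussian on the span of $X$.

\begin{lemma}[{\citealp[Sections~3.3 and~11.1]{ledoux1991}}]\label{lem:gauss}
The following hold with a universal constant $C$.
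\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $w(X)\le C\max_{x\in X}\|x\|\sqrt{\ln(2|X|)}$.
\item (Dudley.) If $X$ lies in the unit ball and can be covered by $\mathcal N(v)$ balls of radius $v$, then $w(X)\le1+C\int_0^2\sqrt{\ln\mathcal N(v)}\,dv$.
\item (Dual Sudakov.) For $v>0$, the unit ball has a $v$-net in the seminorm $\max_{x\in X}|\langle\cdot,x\rangle|$ with at most $\exp(Cw(X)^2/v^2)$ elements.
\end{enumerate}
\end{lemma}

\begin{lemma}[{\citealp[Theorem~1 and Lemma~11]{abbasi2011}}]\label{lem:selfnorm}
Let $\phi_i\in\R^D$ be predictable with $|\phi_i|^2\le\nu+1$, and let $G_t=\mathrm{Id}+\sum_{i<t}\phi_i\phi_i^\top$. Then $\sum_{t\le T}\|\phi_t\|_{G_t^{-1}}^2\lesssim\ln\det G_{T+1}\lesssim D\iota$. If $\eta_i$ are martingale differences with $|\eta_i|\le c$, then with probability at least $1-\delta'$, for all $t$,
\[
\Bigl\|\sum_{i<t}\phi_i\eta_i\Bigr\|^2_{G_t^{-1}}\le c^2\bigl(\ln\det G_t+2\ln(1/\delta')\bigr).
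\]
\end{lemma}

\begin{lemma}\label{lem:mart}
Let $X_t\in[0,c]$ be adapted, with conditional means $\mu_t$. Each of the following holds for all $t$ with probability at least $1-\delta'$:
\[
\sum_{i\le t}\mu_i\le2\sum_{i\le t}X_i+2c\ln(1/\delta'),\qquad\sum_{i\le t}X_i\le2\sum_{i\le t}\mu_i+c\ln(1/\delta').
\]
\end{lemma}
Indeed, $\mathrm e^{-x}\le1-x/2$ and $\mathrm e^x\le1+2x$ on $[0,1]$, so $\exp\sum_i(\mu_i/2-X_i)/c$ and $\exp\sum_i(X_i-2\mu_i)/c$ are supermartingales.

\begin{lemma}[Minimax theorem]\label{lem:minimax}
Let $F(p,y)$ be bounded and affine in $p$, where $p$ ranges over a finite-dimensional simplex. Suppose that for every finitely supported law of $y$ there is $p$ with $\E F(p,y)\le v$. Then some $p$ satisfies $F(p,y)\le v$ for all $y$.
\end{lemma}
Von Neumann's theorem gives this for every finite set of $y$, and compactness of the simplex gives the general case.

\section{Proofs in Sections~\ref{sec:setup}--\ref{sec:select}}\label{app:lemmas}

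\subsection{Proofs for Sections~\ref{sec:setup} and~\ref{sec:tools}}

\begin{proof}[Proof of Lemma~\ref{lem:backup}]
Since $\|\Phi(z)\|=1$, we have $P^h(s'\mid z)\le\Lambda B_p\le B/H$. Integrating over $s'$ at $h=1$ gives $H\le B$. The map $s'\mapsto P^h(s'\mid\cdot)\in\cH$ is bounded. It is measurable because $\cH$ is separable and its inner product with each $\Phi(z)$ is measurable. It is therefore an element $P^h$ of $L^2(\cS;\cH)=\cH\otimes L^2(\cS)$, of norm at most $\Lambda B_p$. Take $\Theta^h=2(r^h,HP^h)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
Let $\xi>0$ be a random lengthscale with $\kappa^2\xi^2\sim\chi^2_{2\nu}$. Its density at $x$ is $\lesssim x^{2\nu-1}$. The formula $K_\nu(x)=\frac12(x/2)^{-\nu}\int_0^\infty t^{\nu-1}\mathrm e^{-t-x^2/(4t)}dt$ gives
\[
k_0(z,z')=\E\,\mathrm e^{-|z-z'|^2/(2\xi^2)}=\E\,\mathrm e^{\mathrm iZ^\top(z-z')/\xi},
\]
where $Z$ is an independent standard Gaussian vector in $\R^d$. Let $\cK$ be the complex $L^2$ space of $(\xi,Z)$, with the real part of the usual inner product. We may identify $\Phi(z)$ with $\mathrm e^{\mathrm iZ^\top z/\xi}$, and $\cH$ with the closed real span of these vectors. Set
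\[
\Phi_\ell(z)=\mathbf 1\{\xi<\ell\}\Phi(z),\qquad\zeta_{\ell,c,\alpha}=\mathbf 1\{\xi\ge\ell\}\Phi(c)\,(\mathrm i\ell Z/\xi)^\alpha/\alpha!.
\]
Since $\E Z_1^{2i}=(2i-1)!!\le(i!)^2$, we have $\|\zeta_{\ell,c,\alpha}\|\le1$.

The inner product in \eqref{eq:rough} equals $\E[\mathbf 1\{\xi<\ell\}\mathrm e^{-|z-z'|^2/(2\xi^2)}]$, and $\mathbb P(\xi<\ell)\lesssim\ell^{2\nu}$. This proves \eqref{eq:rough}. The vector in \eqref{eq:smooth} vanishes on $\{\xi<\ell\}$. Elsewhere it is a Taylor remainder, of modulus at most $|Z^\top(z-c)/\xi|^n/n!$. Its squared norm is thus at most
\[
|z-c|^{2n}\,\E[\mathbf 1\{\xi\ge\ell\}\xi^{-2n}]\lesssim|z-c|^{2n}\ell^{2\nu-2n}/(n-\nu).
\]
As $n-\nu\ge\lfloor\nu\rfloor+1-\nu$, the constant does not depend on $n$. Finally, let $\theta=\min\{\nu/2,1\}$. From $1-\mathrm e^{-x}\le x^\theta$ we get $\|\Phi(z)-\Phi(z')\|^2\le2|z-z'|^{2\theta}\E\xi^{-2\theta}$, and the moment is finite because $\theta<\nu$.
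\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
By \eqref{eq:holder}, for $0<v\le2$ there is a grid of log-cardinality $\lesssim d\ln(4d/v)$ whose image is a $v$-net of $\Phi(\cZ)$. By Lemma~\ref{lem:gauss}(ii), every finite $X\subseteq\Phi(\cZ)$ has $w(X)\lesssim d$. Apply Lemma~\ref{lem:gauss}(iii) to the image of the grid. Two functions in the unit ball of $\cH$ that share a net point differ by at most $2v$ on the grid, hence by at most $4v$ everywhere. Consequently, for $v\le1$, every $Bv$-separated subset of the ball of radius $B$ has log-cardinality $\lesssim d^2/v^2$. In particular, $\ln|\cF|\lesssim d^2/\eps^2$.

Let $N=\lceil\log_2(1/\eps)\rceil$, $\cV_0=\{0\}$ and $\cV_N=\cV$. For $0<l<N$, let $\cV_l$ be a maximal $B2^{-l}$-separated subset of $\cV$. The map $f\mapsto V_f$ is $1$-Lipschitz, so $\ln|\cV_l|\lesssim d^24^l$. Each $V\in\cV$ is within $B2^{-l}$ of its nearest point $V^{(l)}\in\cV_l$. Take $\cU_l=\{V^{(l)}-V^{(l-1)}:V\in\cV\}$.
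\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:budget}]
Since $\nu q\ge d_A\ge1$, we have $\eps^{1/\nu}\ge1/T$. Hence $J+1\le\log_2T+2\le2\iota$. Also $L_j\le(4\sqrt d\,u_j^{1/n}/\ell_j)^{d_A}$.

Suppose $d_A<4\nu$. Then $D_A\le n^{d_A}\lesssim\iota^{4\nu}$, and $u_j^{1/n}\le\mathrm e$ because $u_j\le T$. The quantity $\ell_j^{-d_A}u_j^2=\eps^{-2}\ell_j^{2\nu-d_A}$ is monotone in $j$. It equals $\eps^{-d/\nu_S}$ at $j=0$ and $\eps^{-d_A/\nu}$ at $j=J$, so it is at most $\eps^{-q}$.

Suppose $d_A\ge4\nu$. Then $D_A\le(d_A+1)^{n-1}\le d^{2\nu}$ and $d_A/n+2\le d_A/\nu$. Therefore $\ell_j^{-d_A}u_j^{d_A/n+2}\le(u_j^{1/\nu}/\ell_j)^{d_A}=\eps^{-d_A/\nu}\le\eps^{-q}$.

In both cases, \eqref{eq:eps} and $\nu q\ge d_A$ give $L_ju_j^2\le(11\sqrt d)^{d_A}\eps^{-q}\le\iota^{-d_A}T^{q/(2+q)}\le T\eps^2/\iota$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:action}]
Apply \eqref{eq:smooth} with $\ell=\ell_j/3$, $z=(s,a)$ and $c=(s,a^\circ)$. By \eqref{eq:block}, its right side is $\lesssim\ell_j^\nu/u_j=\eps$. The coefficients $\langle\Theta,\zeta_{\ell,c,\alpha}\otimes v\rangle$ have modulus at most $2B$, so they define an element of $\cP_j$. Hence
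\[
\max_v\dist_j(F_v(s,\cdot))\lesssim B\eps+|\langle\Theta,x(s)\rangle|,
\]
where $x(s)=\Phi_\ell(s,a)\otimes v$ for the pair $(a,v)$, with $a\in\cA_0$, that maximizes the last term. Let $A$ be the operator $\Theta\mapsto\langle\Theta,x(\cdot)\rangle$ into $L^2(\mu)$. Then $AA^*$ has kernel $\langle x(s),x(s')\rangle$. By Schur's test and \eqref{eq:rough},
\[
\|A\|^2\le\sup_s\int|\langle x(s),x(s')\rangle|\,\mu(ds')\lesssim\ell_j^{2\nu}\sup_s\int\mathrm e^{-9|s-s'|^2/(2\ell_j^2)}\mu(ds').
\]
It remains to substitute $\ell_j^{2\nu}=u_j^2\eps^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:extra}]
Write $i\sim t$ if $a_i$ and $a_t$ lie in the same block, and let $\psi_i=\psi(a_i)$. Put
\[
A_t=\frac{\mathrm{Id}}{D_A}+\sum_{i\le t,\ i\sim t}p_i\psi_i\psi_i^\top,\qquad v_t^2=p_t\|\psi_t\|^2_{A_t^{-1}}=1-\frac{\det(A_t-p_t\psi_t\psi_t^\top)}{\det A_t}.
\]
Using $1-x\le\ln(1/x)$ and telescoping, we see that the sum of $v_t^2$ over any one block is at most $\Omega:=D_A\ln(1+TD_A)\lesssim D_A\iota$. Define
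\[
\epsilon_t=\dist_j(\Delta_t),\quad n_t=\sum_{i\sim t}1,\quad S_t^2=\sum_{i\sim t}p_i\tau_i^2,\quad E_t^2=B^2+\sum_{i<t}p_i\bigl(|\Delta_t(a_i)|-\tau_i\bigr)_+^2.
\]
The sums defining $n_t$ and $S_t$ include future indices, so both depend only on the block. It follows that
\begin{equation}\label{eq:three}
\sum_tv_t^2\le L_j\Omega,\qquad\sum_tv_t^2n_t\le T\Omega,\qquad\sum_tv_t^2S_t^2\le\Omega\sum_tp_t\tau_t^2.
\end{equation}
Let $\theta_t$ be the coefficient vector, on the block of $a_t$, of a nearest point of $\cP_j$ to $\Delta_t$. Then $|\theta_t|^2\le4B^2D_A$. For $i\sim t$, we have $|\theta_t^\top\psi_i|\le(|\Delta_t(a_i)|-\tau_i)_++\tau_i+\epsilon_t$. The triangle inequality gives $\|\theta_t\|_{A_t}\le2B+E_t+S_t+\epsilon_t\sqrt{n_t}$, where the term $B^2$ in $E_t^2$ covers $i=t$. Since $p_t\le\sqrt{p_t}$ and $B\le E_t$, we obtain
\[
p_t|\Delta_t(a_t)|\le\epsilon_t+v_t\|\theta_t\|_{A_t}\le\epsilon_t+3v_tE_t+v_tS_t+v_t\sqrt{n_t}\,\epsilon_t.
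\]
Sum over $t$ and apply the Cauchy--Schwarz inequality to each term. By \eqref{eq:three}, the squares of the four sums are at most $T\sum_t\epsilon_t^2$, $9L_j\Omega\sum_tE_t^2$, $T\Omega\sum_tp_t\tau_t^2$ and $T\Omega\sum_t\epsilon_t^2$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:forecast}}

\begin{proof}[Proof of Lemma~\ref{lem:net}]
By \eqref{eq:rough}, and by \eqref{eq:smooth} with $\lfloor\nu\rfloor+1$ in place of $n$, we have $\|\Psi(z,c)\|\lesssim\rho_j^\nu$. Let $X$ be the finite set of vectors $\Psi(z,c)\otimes\widetilde V$. By Lemma~\ref{lem:chain}, $2\widetilde V=(1,0)+\sum_l(0,U_l/H)$ with $U_l\in\cU_l$. Applying Lemma~\ref{lem:gauss}(i) to each summand gives
\[
w(X)\lesssim\rho_j^\nu\frac BH\sum_{l=0}^N2^{-l}\sqrt{d\iota+d^24^l}\lesssim\rho_j^\nu\frac BHd\iota=\frac BH(d\iota)^{1+\nu/2}u_j\eps.
\]
Let $\cG_j$ be $B$ times the $\eps$-net from Lemma~\ref{lem:gauss}(iii). Then $H^2\ln|\cG_j|\lesssim B^2(d\iota)^{2+\nu}u_j^2$, and $g_*$ exists because $\|\Theta\|\le B$.
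\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:forecast}]
\emph{Confidence.} Let $\eta_i(V)=Y_i(V)-m(z_i,V)$. By Lemma~\ref{lem:chain}, this is the centered reward plus, when $h<H$, the centered variables $U_l(s_i^{h+1})$ for $l\le N$. The $l$th of these has modulus at most $6B2^{-l}$. For each $c\in\cZ_0$, the vectors $\mathbf 1\{i\in\cT,\ c_i=c\}\phi_i$ are $\cI_i^h$-measurable. Apply Lemma~\ref{lem:selfnorm} to each $c$ and each $U\in\cU_l$ with $\delta'=\delta_0/((N+1)|\cZ_0||\cU_l|)$, treating the reward as a singleton class $l=0$. With probability at least $1-\delta_0$, for all $t$, $c$ and $V\in\cV$,
\[
\Bigl\|\sum_{i\in I}\phi_i\eta_i(V)\Bigr\|_{G^{-1}}\lesssim B\sum_{l=0}^N2^{-l}\sqrt{(D+d)\iota+d^24^l}\lesssim Bd^{1+\nu/2}\iota.
\]
Fix $c$ and $V$, and put $\theta_\alpha=\langle\Theta,\zeta_{\ell,c,\alpha}\otimes\widetilde V\rangle$, so that $|\theta|\le B\sqrt D$. Rounding and Lemma~\ref{lem:net} show that, whenever $|\bar z-c|\le\ell$,
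\[
m(z,V)=g_*(\bar z,c,V)+\phi(\bar z,c)^\top\theta+\epsilon(z)\quad\text{with}\quad|\epsilon(z)|\le2B\eps.
\]
The error of the unclipped forecast of $g_*$ therefore equals
\[
\phi^\top G^{-1}\Bigl[\sum_{i\in I}\phi_i\eta_i(V)-\theta+\sum_{i\in I}\phi_i\epsilon(z_i)\Bigr]-\epsilon(z).
\]
For large $C_0$, the $G^{-1}$-norms of the first two terms in the bracket add up to at most $\beta$. The norm of the third is at most $2B\eps\sqrt{|I|}$, because $\sum_{i\in I}\phi_i\phi_i^\top\preceq G$. Clipping does not increase the error. This proves the first part of \eqref{eq:valid}.

\emph{Aggregation.} Let $t\in\cT$, and suppose that $\|x_{t,g_*}(z_t)-m(z_t)\|_\infty\le b:=b_t(z_t)$. This event belongs to $\cI_t^h$. Take $g'$ with $\sigma:=\sigma_t(g_*,g')>4b$, and write $x_*,x',m$ for the two forecasts and the backup at the selected $V$. Then
\[
\E[X_t(g_*,g')\mid\cI_t^h]=\sigma^2+2(x'-x_*)(x_*-m)\ge\sigma^2/2,\qquad|X_t(g_*,g')|\le2H\sigma.
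\]
Both bounds are trivial when $\sigma=0$. Put $S_t=\sum_{g'}W_t(g')\sigma_t(g_*,g')^2$ and write $W_{t+1}(g_*)=(1+v)W_t(g_*)$. Then $|v|\le1/32$, $\E[v\mid\cI_t^h]\ge S_t/(64H^2)$, and $v^2\le S_t/(256H^2)$. Since $1/(1+v)\le1-v+2v^2$,
\[
\E\Bigl[\frac{W_t(g_*)}{W_{t+1}(g_*)}\Bigm|\cI_t^h\Bigr]\le1-\frac{S_t}{128H^2}.
\]
Thus $W_t(g_*)^{-1}\exp\bigl(\sum_{i\in\cT,\,i<t}S_i/(128H^2)\bigr)$, stopped when the supposition first fails, is a supermartingale that starts at $|\cG_j|$. With probability at least $1-\delta_0$, it never exceeds $|\cG_j|/\delta_0$. On the confidence event it is never stopped, and then $\sum_{t\in\cT}S_t\le\lambda_j$. Finally, $e_{t,g_*}(z_t)\le\sum_{g'}W_t(g')\sigma_t(g_*,g')\le\sqrt{S_t}$.

\emph{Widths.} By Lemma~\ref{lem:selfnorm}, a center that receives $n_c$ observations contributes $\lesssim(\beta^2+B^2\eps^2n_c)D\iota$ to $\sum_tb_t(z_t)^2$. Also $b_t(z)^2\lesssim\beta^2+B^2T\eps^2$. Now \eqref{eq:widths} follows from $\beta^2D\iota\lesssim K$ and $T\eps^2\ge1$.
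\end{proof}

\subsection{Proofs for Section~\ref{sec:select}}

\begin{proof}[Proof of Lemma~\ref{lem:levels}]
Consider the centers whose actions lie in one block. By \eqref{eq:block}, the block has diameter at most $\rho_j$, so their states are more than $4\rho_j$ apart. We show that there are $\lesssim u_j^2$ of them.

If $j=0$, divide $\cS$ into $\lfloor1/\ell_0\rfloor^{d_S}\le u_0^2$ equal cubes. Each has diameter at most $2\sqrt d\,\ell_0\le4\rho_0$, so it contains at most one of these states. If $j\ge1$, each state is $\bar s_t^1$ for some $t$ with $j_t=j$. The closed balls of radius $\rho_{j-1}\le2\rho_j$ around them are disjoint. By \eqref{eq:level}, each ball contains $\bar s_i^1$ for at least $T/u_{j-1}^2$ episodes $i$. Hence there are at most $u_{j-1}^2\le4^\nu u_j^2$ balls.

For the second claim, consider the episodes with $j_t=j$ and $|s-\bar s_t^1|\le\rho_j/2$. Applying \eqref{eq:level} to the last of them shows that there are fewer than $T/u_j^2+1$. Every other episode contributes at most $\mathrm e^{-9d\iota/8}\le1/T$.
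\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:game}]
By Lemma~\ref{lem:minimax}, it suffices to answer a finitely supported law of $y$. Let $(a_y,f_y)$ attain the maximum in $\gap_t(\cdot,y)$, put $V_y=V_{f_y^2}$, and let $p$ be the law of $(a_y,f_y)$. Draw $y_1,y_1',\dots,y_T,y_T'$ independently from the given law, and set
\[
a_i=a_{y_i},\qquad\Delta_i=\tfrac12(y_i-y_i')(\cdot,V_{y_i}),\qquad\tau_i=5b_t(s_t^1,a_i).
\]
Then $\E\gap_t(p,y)=2\,\E\Delta_i(a_i)$. Write $\mathcal E=\E\err_t(p,y)$. We have $\E\tau_i^2\le25\mathcal E$. Since $\cP_j$ is convex and symmetric, $\E\dist_j(\Delta_i)^2\le\mathcal E$. Next, $|\Delta_i(a)|$ is at most the average of $\|y(a)-\widehat m_t(s_t^1,a)\|_\infty$ over $y\in\{y_i,y_i'\}$. For $i'<i$, the action $a_{i'}$ is distributed as under $p$ and is independent of $(y_i,y_i')$. By convexity, $L_j\E(|\Delta_i(a_{i'})|-\tau_{i'})_+^2\le\mathcal E$.

Apply Lemma~\ref{lem:extra} with all weights equal to one, take expectations, and divide by $T^2$. Using $L_j\le T\eps^2$, we get
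\[
\bigl(\E\gap_t(p,y)\bigr)^2\lesssim D_A\iota\,(\mathcal E+B^2\eps^2).
\]
By the AM--GM inequality, $\E\gap_t(p,y)-\mathcal E/\gamma\lesssim D_A\iota\gamma+B^2\eps^2/\gamma\le2\eps\sqrt{KD_A\iota}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\begin{proof}
If $\eps\ge1$, then $\reg(T)\le HT\le\mathfrak BT\eps$ for any policies, which suffices. Let $\eps<1$. We work on the event that \eqref{eq:valid} holds for all $H+J$ forecasters and that the applications of Lemma~\ref{lem:mart} below succeed. These applications use failure probability $2\delta_0$ per stage. The total failure probability is at most $2(H+J)\delta_0+2H\delta_0\le\delta$.

\emph{Decomposition.} Let $\Delta_f^h=f^h-m^h(\cdot,V_{f^{h+1}})$. For $h\ge2$, Lemma~\ref{lem:backup} and the maximality of $\cF$ give $f_*^h\in\cF$ with $\|f_*^h-Q_*^h\|_\infty\le B\eps$. Rounding the action costs at most $B\eps$ more, so $\|V_{f_*^h}-V_*^h\|_\infty\le2B\eps$. Hence $|\Delta_{f_*}^h|\le3B\eps\le b_i$. By \eqref{eq:valid}, $f_*$ passes \eqref{eq:test} with $g=g_*$ in every episode. Thus $f_*\in\cF_t$, and every member of $\cF_t$ passes \eqref{eq:test}. Moreover, $V_*^1(s)\le\max_{a\in\cA_0}m^1((s,a),V_{f_*^2})+3B\eps$.

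Write $\E_t=\E[\,\cdot\mid\cI_t^1]$, where $\cI_t^1$ includes the draw of $f_t$. Since $f_t^h(z_t^h)=V_{f_t^h}(s_t^h)$ for $h\ge2$, telescoping gives $m^1(z_t^1,V_{f_t^2})-V^1(s_t^1;\pi_t)=\sum_{h\ge2}\E_t\Delta_{f_t}^h(z_t^h)$. With $y_t(a,V)=m^1((s_t^1,a),V)$, we obtain
\begin{equation}\label{eq:decomp}
\reg(T)\le3BT\eps+\sum_t\Bigl[\max_{a\in\cA_0,\,f\in\cF_t}y_t(a,V_{f^2})-y_t(a_t^1,V_{f_t^2})\Bigr]+\sum_{h=2}^H\sum_t\E_t|\Delta_{f_t}^h(z_t^h)|.
\end{equation}

\emph{First step.} We claim that $\sum_t\err_t(p_t,y_t)\lesssim KT\eps^2$. Replacing $s_t^1$ by $\bar s_t^1$ changes $y_t$ by at most $B\eps$. Apply Lemma~\ref{lem:action} to $\Theta^1$ and $\mu=\sum_{t:j_t=j}\delta_{\bar s_t^1}$. By Lemma~\ref{lem:levels} and $u_j^2\le T$, the distance terms at level $j$ sum to $\lesssim B^2T\eps^2$. There are at most $2\iota$ levels, so all distance terms sum to $\lesssim KT\eps^2$.

The rest of $\err_t(p_t,y_t)$ is the conditional mean, just before the draw from $p_t$, of
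\[
\Xi_t=b_t(z_t^1)^2+L_{j_t}\bigl(\|m^1(z_t^1)-\widehat m_t(z_t^1)\|_\infty-5b_t(z_t^1)\bigr)_+^2.
\]
By \eqref{eq:widths} and Lemma~\ref{lem:budget}, $\Xi_t\lesssim KT\eps^2/\iota$ always holds. By \eqref{eq:valid}, the positive part is at most $e_{t,g_*}(z_t^1)$. Proposition~\ref{prop:forecast} and Lemmas~\ref{lem:budget}, \ref{lem:net} and~\ref{lem:levels} therefore give
\[
\sum_t\Xi_t\lesssim KT\eps^2+K\sum_jL_ju_j^2\lesssim KT\eps^2.
\]
The first inequality of Lemma~\ref{lem:mart}, with $\delta'=\delta_0$, proves the claim.

By Lemma~\ref{lem:game} and the claim, $\sum_t\gap_t(p_t,y_t)\lesssim T\eps\sqrt{KD_A\iota}$. The brackets in \eqref{eq:decomp} lie in $[0,H]$ and have conditional means $\gap_t(p_t,y_t)$. Apply the second inequality of Lemma~\ref{lem:mart} with $\delta'=\delta_0$. Since $H\iota\le\sqrt K$ and $T\eps\ge1$, the brackets also sum to $\lesssim T\eps\sqrt{KD_A\iota}$.

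\emph{Later steps.} Fix $h\ge2$ and use its forecaster. By \eqref{eq:widths}, Lemmas~\ref{lem:budget} and~\ref{lem:levels}, and Lemma~\ref{lem:mart} with $\delta'=\delta_0$,
\begin{equation}\label{eq:later1}
\sum_t\E_t\,b_t(z_t^h)^2\lesssim KT\eps^2.
\end{equation}
Next apply Lemma~\ref{lem:mart} to $e_{i,g}(z_i^h)^2\in[0,H^2]$ for each fixed $g\in\cG_0$, with $\delta'=\delta_0/|\cG_0|$. This shows that $\sum_{i<t}\E_i\,e_{i,g}(z_i^h)^2\le3\lambda_0$ for all $t$ and $g$ that satisfy the first condition in \eqref{eq:test}.

Let $f\in\cF_t$ pass \eqref{eq:test} with the expert $g$, and let $i<t$. Comparing $f^h$, $x_{i,g}$, $\widehat m_i$, $x_{i,g_*}$ and $m^h$ in this order gives, at every $z$,
\[
|\Delta_f^h|\le2b_i+(4b_i+e_{i,g})+(4b_i+e_{i,g_*})+b_i.
\]
Let $\mu_i$ be the density of $s_i^h$ given $\cI_i^1$. It is an average of transition densities, so $\mu_i\le B/H$. Let $a_i(s)$ be the greedy action of $f_i^h$. Taking $f=f_t$, we conclude that
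\begin{equation}\label{eq:later2}
\sum_{i<t}\int\mu_i(s)\bigl(|\Delta_{f_t}^h(s,a_i(s))|-11b_i(s,a_i(s))\bigr)_+^2\,ds\le12\lambda_0.
\end{equation}
We also have $\|\Delta_{f_t}^h\|_\cH\le2B$ and $u_0^2\int_{\R^{d_S}}\mathrm e^{-9|s|^2/(2\ell_0^2)}ds=(2\pi/9)^{d_S/2}\le1$. Lemma~\ref{lem:action}, with $E'=\R$ and Lebesgue measure, gives
\begin{equation}\label{eq:later3}
\int\dist_0\bigl(\Delta_{f_t}^h(s,\cdot)\bigr)^2ds\lesssim B^2\eps^2.
\end{equation}
For each $s$, apply Lemma~\ref{lem:extra} at level $0$ with actions $a_t(s)$, weights $H\mu_t(s)/B$, tolerances $11b_t(s,a_t(s))$ and functions $\Delta_{f_t}^h(s,\cdot)$. Integrate over $s$, using Jensen's inequality on the left and $H/B\le1$ on the right. By \eqref{eq:later1}--\eqref{eq:later3},
\[
\Bigl(\frac HB\sum_t\E_t|\Delta_{f_t}^h(z_t^h)|\Bigr)^2\lesssim D_A\iota\,T\bigl[KT\eps^2+L_0(B^2+\lambda_0)\bigr]\lesssim KD_A\iota\,T^2\eps^2.
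\]
The last step uses Lemmas~\ref{lem:budget} and~\ref{lem:net}.

\emph{Conclusion.} Substituting these bounds into \eqref{eq:decomp} yields
\[
\reg(T)\lesssim B\,T\eps\sqrt{KD_A\iota}\lesssim B^2d^{(3+5\nu)/2}\iota^{2+4\nu}T^{e_*},
\]
by \eqref{eq:eps}, Lemma~\ref{lem:budget} and the definition of $K$. Finally, $B\le2\mathfrak B$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
Notation in this proof is local. Let $\sigma\in\{0,d_S\}$, and put
\[
N=\lceil T^{1/(2\nu+d_A+2\sigma)}\rceil\ge2,\qquad\epsilon=c_0N^{-\nu-\sigma/2},
\]
where $c_0\in(0,1/5]$ is chosen below. Partition $\cS$ and $\cA$ into cubes of side $1/N$, and call $N^\sigma$ of the state cubes \emph{active}. The adversary draws the initial states independently and uniformly from their union. If $\sigma=0$, only stage $1$ is active. If $\sigma=d_S$, all $\lfloor H/2\rfloor$ odd stages $h<H$ are active.

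\emph{The models.} Fix a smooth $\chi:\R^d\to[0,1]$, supported in $(-\frac12,\frac12)^d$ and equal to one on $[-\frac14,\frac14]^d$. For each active stage $h$ and active cube $C$, choose an action cube $U_{h,C}$ independently and uniformly. Let $z_{h,C}$ be the center of $C\times U_{h,C}$, and set
\[
g^h(z)=\epsilon\sum_C\chi(N(z-z_{h,C})),\qquad P^h(s'\mid z)=1+2g^h(z)\operatorname{sgn}(\tfrac12-s_1'),\qquad r^{h+1}(s,a)=c(1-s_1).
\]
All other transitions are uniform, and all other rewards are zero. Rewards are observed without noise. The function $1-s_1$ has a smooth compactly supported extension, so $\|r^{h+1}\|_{\cH_k}\le B_r$ for small $c\in(0,1]$.

The bumps have disjoint supports. Hence $0\le g^h\le\epsilon\le1/5$, and $P^h$ is a density. For each integer $i\ge0$, a change of variables gives $\|g^h\|_{H^i(\R^d)}\le\epsilon N^{\sigma/2+i-d/2}\|\chi\|_{H^i(\R^d)}$. H\"older's inequality in the Fourier integral interpolates between $i=0$ and $i=\lceil\nu+d/2\rceil$. It yields $\|g^h\|_{\cH_k}\le c_2C_{\nu,d}\,\epsilon N^{\sigma/2+\nu}=c_2C_{\nu,d}\,c_0$. Choose $c_0$ so that this is at most $(B_p-\|\mathbf 1\|_{\cH_k})/2$. Then every model belongs to $\mathcal M(B_p,B_r)$.

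\emph{The regret.} At each active stage, the state is uniform on the active cubes and independent of the past. The expected reward at the next stage is $c/2+cg^h(z_t^h)/2$, and no other reward depends on the action. Therefore
\begin{equation}\label{eq:lowerreg}
\E[\reg(T)]=\frac c2\sum_t\sum_{h\text{ active}}\E\bigl[\max_ag^h(s_t^h,a)-g^h(z_t^h)\bigr].
\end{equation}
Let $C'$ be the cube concentric with $C$ of half the side length. The bracket is nonnegative, and it equals $\epsilon$ if $s_t^h\in C'$ and $a_t^h\notin U_{h,C}$.

\emph{Testing.} Fix $t$, $h$, $C$ and all hidden cubes other than $U_{h,C}$. Let $\mathbb P_U$ be the law of the interaction when $U_{h,C}=U$, and let $\mathbb P_0$ be its law with this bump removed. Let $n_U$ count the episodes $i\le T$ with $z_i^h\in C\times U$, so that $\sum_U\E_0n_U=TN^{-\sigma}$. The two laws differ only in the transitions at these visits. Each visit contributes a divergence of at most $-\frac12\ln(1-4\epsilon^2)\le3\epsilon^2$. By the chain rule, $\KL(\mathbb P_0\|\mathbb P_U)\le3\epsilon^2\E_0n_U$.

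Let $\varphi_U$ be the probability that $a_t^h\in U$, given the event $s_t^h\in C'$ and everything that precedes $s_t^h$, including the learner's random seed. It is the same function of that history under all these laws, and $\sum_U\varphi_U=1$. By Pinsker's and Jensen's inequalities,
\[
N^{-d_A}\sum_U\E_U\varphi_U\le N^{-d_A}+\sqrt{\tfrac32\epsilon^2TN^{-\sigma-d_A}}\le\tfrac12+c_0\sqrt{\tfrac32}\le\tfrac34.
\]
The cubes $C'$ have total probability $2^{-d_S}$. Averaged over the hidden cubes, each expectation on the right of \eqref{eq:lowerreg} is thus at least $2^{-d_S}\epsilon/4$. Some model therefore has expected regret at least $c\,2^{-d_S-3}\epsilon T$ times the number of active stages. Since $N\le2T^{1/(2\nu+d_A+2\sigma)}$,
\[
\epsilon T\ge c_0\,2^{-\nu-\sigma/2}\,T^{1-(\nu+\sigma/2)/(2\nu+d_A+2\sigma)}.
\]
The exponent is $e_A$ for $\sigma=0$ and $e_B$ for $\sigma=d_S$. Taking the larger of the two bounds proves the theorem.
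\end{proof}

\end{document}
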